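\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hg}{\hat g}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Overparameterization as a Substitute for Natural Gradient:\\
The Exchange Rate between Parameters and Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural gradient descent is insensitive to the conditioning of a model, and overparameterization is often said to give standard gradient descent some of the same benefit. We determine how much it can give for every model whose metric is the Hessian of a self-concordant barrier. This class includes Gaussian families, Gaussian graphical models and exponential families on convex bodies. Consider a region of an $n$-dimensional model that holds $N$ well separated functions. Among smooth maps from $\R^k$ to the model, the best condition number that holds uniformly over all parameters representing the region lies between $N^{2/k}$ and $N^{2/(k-3n)}$, for every $k\ge 4n$. The omitted factors are polynomial in the dimension, the barrier parameter and the intrinsic diameter. For $d\times d$ covariances with spectrum in $[1,K]$, the optimum is $K^{\gamma}$ up to logarithms, with $\gamma\sim\lfloor d^2/4\rfloor/k$. In particular, one fixed parameterization lets plain gradient descent, with one fixed step size, fit every such Gaussian in $\operatorname{poly}(d,\log K)$ steps. No number of parameters brings the condition number below order $\log\log K$.
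\end{abstract}

\section{Introduction}

Natural gradient descent \citep{amari} measures a step by its effect on the represented function, while standard gradient descent measures it in the parameters. In discrete time, the advantage of the former is largely one of conditioning \citep{datar}. \citet{bai} put both gradients into one framework. They show that any basis of a tangent space of the model is orthonormal for its own Generalized Tangent Kernel (GTK), so the standard gradient is itself a natural gradient. However, the metric for which it is natural is dictated by the parameterization. It can be very far from the metric one wants, such as the Fisher metric.

In this paper we fix the metric and vary the parameterization. We ask how close the standard gradient can be brought to a \emph{prescribed} natural gradient, at every parameter value that represents a function of interest, and how many parameters this takes. The answer lies in the non-immersion case. \citet{bai} remove redundant parameters by passing to a slice. We show that redundancy is exactly what allows the two gradients to be close.

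Several earlier results point in this direction. \citet{arora} showed that depth acts as a preconditioner in linear networks, and \citet{sareen} study how the symmetries of wider networks affect the conditioning of the Hessian. \citet{amid} and \citet{ghai} relate mirror descent to gradient descent in other variables. \citet{marcotte} and \citet{tao} ask when the flow of a given architecture is a Riemannian gradient flow in the represented variables. The closest result is due to \citet{li}, who use the Nash embedding theorem to write every mirror flow as a standard gradient flow. There the parameters are confined to a curved submanifold, which a finite step leaves. These works do not give the best conditioning available with a given number of unconstrained parameters.

Our main result, Theorem~\ref{thm:main}, gives this exchange rate for convex models. As an illustration, take centered Gaussians with covariance $I\preceq\Sigma\preceq KI$, and let $n=d(d+1)/2$. Using the entries of $\Sigma$ as parameters gives condition number $K^2$, and $\Sigma=AA^T$ gives $K$. We obtain $K^{1/(2j)}$, up to logarithms, with $(j+3)n$ parameters. With $O(n\log K)$ parameters we obtain $\operatorname{poly}(d,\log K)$. For fixed $d\ge2$, a polylogarithmic bound needs at least order $\log K/\log\log K$ parameters.

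The lower bounds adapt known arguments from metric geometry. The main work is the upper bound. It starts from a thick embedding of the model, in the spirit of Kolmogorov and Barzdin and of \citet{gromov}. Projection onto the embedded model is well conditioned inside a tube, but the tube has a wall, and training can reach it. We therefore make the output leave the region of interest before the parameter leaves the tube. This alone would cost an exponential factor in sensitivity. The new ingredient is a coupling to $n$ further parameters that prevents the loss.

The setup and the main theorem are in \S\ref{sec:setup}. Lower bounds are in \S\ref{sec:lower}, and the construction is in \S\ref{sec:upper}. In \S\ref{sec:gd} we count gradient steps and treat Gaussian models. Limitations and open problems are in \S\ref{sec:discussion}. The Appendices contain notation, background and the remaining proofs.

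\section{The Theoretical Setup: The Price of the Standard Gradient}\label{sec:setup}

\subsection{Convex Models and Their Regions}

Let $\Phi\subset\R^n$ be an open convex set containing no line. Its points label the functions or distributions of the model. Each $p\in\Phi$ carries the norm
\[
\|v\|_p=\inf\{t>0:\ p\pm v/t\in\Phi\},
\]
which is within a factor of two of the Finsler norm of Hilbert's metric. Lengths of paths are measured in this norm unless we say otherwise. Put $B(p,r)=\{q:\|q-p\|_p\le r\}$ and $S^r=\bigcup_{p\in S}B(p,r)$.

\begin{definition}
A \emph{convex model} with constant $\nu\ge1$ is such a set $\Phi$ with a Riemannian metric $g$ satisfying $\|v\|_p\le|v|_{g,p}\le\nu\|v\|_p$.
\end{definition}

\begin{example}\label{ex:barrier}
If $\psi$ is a $\vartheta$-self-concordant barrier for $\Phi$, then $g=\nabla^2\psi$ qualifies with $\nu=3\vartheta$ \citep[\S\S4.1--4.2]{nesterov}. Up to a constant factor, the Fisher metric has this form for centered Gaussians, with $\psi=-\log\det$. Restricting to affine slices gives Gaussian graphical models, and Gaussians with unknown mean in moment coordinates. The exponential tilts of the uniform measure on any convex body are also covered, in mean coordinates \citep{bubeck}.
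\end{example}

A \emph{region} is a set $\Omega=\Omega_0^{1/2}$, where $\Omega_0\subset\Phi$ is nonempty, compact and convex. Its \emph{cells} are the balls $B(p,\frac12)$ with $p\in\Omega_0$. We measure a region by
\[
N=\text{the largest number of disjoint cells},\qquad
R=1+\max_{p,q\in\Omega}\log(1+\|q-p\|_p).
\]
Thus $R$ is comparable to the intrinsic diameter. We always have $N\le e^{2nR}$ (Lemma~\ref{lem:norm}), and for Gaussians with $d\ge2$, $N$ is indeed exponential in $R$.

\subsection{Comparing the Two Tangent Kernels}

Let $\phi\colon\R^k\to\Phi$ be smooth, and let $F$ be a loss on $\Phi$. Standard gradient flow for $F\circ\phi$ moves the output with velocity $-\Theta_w\,dF$, where $\Theta_w=d\phi_w\,d\phi_w^T$ is the Neural Tangent Kernel. Natural gradient flow has velocity $-g^{-1}dF$, and $g^{-1}$ is the GTK of a $g$-orthonormal basis.

\begin{definition}[Price of the Standard Gradient]
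Assume $\phi^{-1}(\Omega)\ne\emptyset$. Let $\alpha,\beta$ be the best constants with
\begin{equation}\label{eq:price}
\alpha^2g^{-1}_{\phi(w)}\preceq\Theta_w\preceq\beta^2g^{-1}_{\phi(w)}
\qquad\text{for all }w\in\phi^{-1}(\Omega).
\end{equation}
The \emph{price} of $\phi$ is $\kappa(\phi)=\beta^2/\alpha^2$, or $\infty$ if $\alpha=0$. Let $\kappa_k(\Omega)$ be its infimum over all such $\phi$.
\end{definition}

Equivalently, the $n$ largest eigenvalues of the pullback metric $\phi^*g$ lie in $[\alpha^2,\beta^2]$; the others vanish. For the Fisher metric, $\phi^*g$ at $w$ is the Hessian of the KL divergence to the target $\phi(w)$. A step size that is stable at every minimizer of every target in $\Omega$ is therefore at most $2/\beta^2$. The worst local contraction factor is then at least $1-2/\kappa(\phi)$. Natural gradient corresponds to price $1$.

\begin{theorem}[{\bf Exchange Rate}]\label{thm:main}
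There is an absolute constant $C$ such that, for every convex model, every region $\Omega$ and every $k\ge4n$,
\[
(7\nu R)^{-2}\,N^{2/k}\ \le\ \kappa_k(\Omega)\ \le\ (2n\nu R)^{C}\,N^{2/(k-3n)}.
\]
In particular, $\kappa_k(\Omega)\le e^4(2n\nu R)^C$ whenever $k\ge4nR$.
\end{theorem}

From now on, $X\lesssim Y$ means $X\le(2n\nu R)^CY$ for an absolute constant $C$. The implied factor never depends on $k$ or $N$.

\section{Limits of the Standard Gradient}\label{sec:lower}

Condition (\ref{eq:price}) is a smooth form of the Lipschitz quotient property of \citet{bates}. We use it through the following lemma. Proofs omitted here are in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lift}
(i) If $\alpha>0$, a piecewise smooth path in $\Omega$ of $g$-length $\ell$ that starts at $\phi(w)$ lifts to a path from $w$ of Euclidean length at most $\ell/\alpha$.

(ii) If the open $g$-ball of radius $r$ about $\phi(w)$ lies in $\Omega$, then for all $w'$,
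\[
\beta|w-w'|\ge\min\{r,\dist_g(\phi(w),\phi(w'))\}.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
This is a volume count, as for Lipschitz widths \citep{petrova}. Let $\kappa(\phi)<\infty$ and fix $w_0\in\phi^{-1}(\Omega)$. Lift the segments from $\phi(w_0)$ to the centers of $N$ disjoint cells. By Lemma~\ref{lem:norm}(e), the lifts end within $2\nu R/\alpha$ of $w_0$. By Lemma~\ref{lem:norm}(c), each cell contains the $g$-ball of radius $\frac13$ about its center. So the open Euclidean balls of radius $1/(3\beta)$ about the endpoints map into distinct cells, and are disjoint. Hence $N\le(1+6\nu R\beta/\alpha)^k\le(7\nu R\beta/\alpha)^k$.
\end{proof}

The next result explains why we work on a bounded region. It extends an argument of \citet{colbois} from embeddings to parameterizations.

\begin{proposition}\label{prop:polytope}
Let $\Phi$ be a bounded convex model. There are $k$ and a smooth $\phi\colon\R^k\to\Phi$ satisfying (\ref{eq:price}) on all of $\R^k$, with $0<\alpha\le\beta<\infty$, iff $\Phi$ is a polytope.
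\end{proposition}

\section{A Parameterization Well Conditioned over the Whole Region}\label{sec:upper}

The upper bound in Theorem~\ref{thm:main} follows from the next theorem. Its second derivative estimate is used in \S\ref{sec:gd}. Here and below, $D$ is the ordinary derivative, and vectors at a point $p\in\Phi$, in a source or a target, are measured by $\|\cdot\|_p$.

\begin{theorem}[{\bf Uniform Submersion}]\label{thm:upper}
For $k\ge4n$ there is a smooth $\phi\colon\R^k\to\Phi$ whose image contains $\Omega$, such that $\alpha\gtrsim1$ and, on all of $\R^k$,
\[
\|D\phi\|\lesssim N^{1/(k-3n)},\qquad\|D^2\phi\|\lesssim N^{2/(k-3n)}.
\]
\end{theorem}

Call a map \emph{tame} if its first and second derivatives are $\lesssim1$. Put $m=k-n$, $U=\Omega^{1/2}$ and $U'=\Omega^{0.45}$. The construction has three steps:
\begin{enumerate}
\item Embed $U$ in $\R^m$ with a thick tube around it.
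\item Define a depth function, and a slide that carries $U'$ out of $\Omega$.
\item Couple the slide to the tube and to $n$ further parameters.
\end{enumerate}
The lemmas for the first two steps are proved in Appendix~\ref{app:upper}.

\subsection{The Construction}

\noindent{\bf Step 1.} Build the tube.

\begin{lemma}\label{lem:tube}
For $m\ge3n$ there are a smooth injective $\iota\colon U\to\R^m$ and a number $\delta\le1$, with $\delta\gtrsim N^{-1/(m-2n)}$, such that the following holds on $\cT=\{x:\dist(x,\iota(U'))<\delta\}$.

(i) A unique point $p=\pi(x)\in U$ minimizes $|x-\iota(p)|$, and $\pi$ is smooth and tame.

(ii) Put $z=x-\iota(\pi(x))$ and $\rho=4|z|^2/\delta^2$. Then $D\pi[z]=0$, $\nabla\rho=8z/\delta^2$ and $\|D^2\rho\|\lesssim\delta^{-2}$.

(iii) For each $v\in\R^n$ there is $e\perp z$ with $D\pi[e]=v$ and $|e|\lesssim\|v\|_p$.
\end{lemma}

\noindent{\bf Step 2.} Build the slide.

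\begin{lemma}\label{lem:depth}
There are a point $o\in U$, a number $3<T\lesssim1$ and a continuous $J\colon U\to[0,\infty)$, smooth away from $o$ and with $J(o)=0$, with the following properties.

(i) $\|q-o\|_o\ge\frac15$ for all $q\in\Omega$.

(ii) $J\le T-3$ on $\Omega^{1/4}$, and $J>T+4$ on $U\setminus U'$.

(iii) $DJ_p[p-o]\ge\|p-o\|_p$. Thus $J$ grows at least as fast as length along rays from $o$.

(iv) Let $Q(p,h)$ be the point on the ray from $o$ through $p$ at which $J=h$. For $p\in U'$ and $\frac1{40}\le h\le J(p)$, $J$ is tame at $p$ and $Q$ is tame at $(p,h)$.

(v) There is a smooth field of matrices $A(q)$ on $U$ with $|\tau|/(3\nu)\le\|A(q)\tau\|_q\le|\tau|$. The first two $q$-derivatives of $A(q)\tau$ are $\lesssim|\tau|$ in $\|\cdot\|_q$.
\end{lemma}

We call $J$ the depth. Let $X_p=(p-o)/DJ_p[p-o]$, so that $DJ_p[X_p]=1$ and $\|X_p\|_p\le1$. Write $q=Q(p,h)=o+\lambda(p-o)$. Differentiating $J(q)=h$ gives
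\begin{equation}\label{eq:dQ}
dq=\lambda\,dp+\big(dh-\lambda DJ_q[dp]\big)X_q.
\end{equation}

\noindent{\bf Step 3.} Couple them.

\smallskip
Write $w=(x,\tau)\in\R^m\times\R^n$. For $x\in\cT$ put $p=\pi(x)$ and
\begin{equation}\label{eq:H}
u=T-|\tau|^2,\qquad\mu=J(p)-u-2,\qquad H=u-T(\rho+\mu^2).
\end{equation}
If $H>0$, then $0<u\le T$ and $\rho+\mu^2<1$. Consequently
\begin{equation}\label{eq:live}
|\tau|^2<T,\qquad|z|<\delta/2,\qquad H+1<J(p)<T+3,\qquad p\in U'.
\end{equation}
Fix a smooth $\theta\colon\R\to[0,1]$ with $\theta=0$ on $(-\infty,\frac1{40}]$ and $\theta=1$ on $[\frac1{20},\infty)$. Let $0<\eps\le1/(100\sqrt T)$, to be chosen below. Where $H>0$, define
\begin{equation}\label{eq:phi}
q=Q(p,H),\qquad Y=q+\eps A(q)\tau,\qquad\phi(w)=o+\theta(H)(Y-o).
\end{equation}
Everywhere else, including $x\notin\cT$, put $\phi(w)=o$.

The role of (\ref{eq:H}) is as follows. As $x$ approaches the wall of the tube, $H$ drops and the output slides toward $o\notin\Omega$. A long slide can contract the directions transverse to the ray exponentially, so the output becomes insensitive to $x$. The term $\eps A\tau$ restores these directions, but $\tau$ also enters $H$, and its two effects may cancel. If $\rho$ or $\mu$ is not small, a move of $x$ undoes the effect on $H$. If both are small, the slide is short, and $x$ is still effective.

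\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Smoothness and upper bounds.} By (\ref{eq:live}), $\{H\ge\frac1{40}\}$ is a compact subset of the open set $\{H>0\}\subset\cT\times\R^n$, on which (\ref{eq:phi}) is smooth. So $\phi$ is smooth. Since $\|Y-q\|_q\le\frac1{100}$, it takes values in $\Phi$.

If $0<H\le\frac1{20}$, Lemmas~\ref{lem:depth}(iii) and \ref{lem:norm}(c) give $\|q-o\|_o\le e^{1/20}-1$, so $\|Y-o\|_o<\frac1{10}$. In this case $\phi(w)\notin\Omega$, and the norms at $o$, $q$ and $\phi(w)$ agree within a factor of two. On $\{H\ge\frac1{40}\}$ we have $|DH|\lesssim\delta^{-1}$ and $|D^2H|\lesssim\delta^{-2}$, and the other ingredients of (\ref{eq:phi}) are tame. The chain rule gives $\|D\phi\|\lesssim\delta^{-1}$ and $\|D^2\phi\|\lesssim\delta^{-2}$. These are the claimed bounds, since $m-2n=k-3n$.

\smallskip
\emph{Lower bound.} Suppose $\phi(w)\in\Omega$. Then $H>\frac1{20}$, so $\phi=Y$ near $w$. From $Y\in\Omega$ and $\|Y-q\|_q\le\frac1{100}$ we get
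\begin{equation}\label{eq:inside}
q\in\Omega^{1/4},\qquad H=J(q)\le T-3,\qquad\|q-o\|_o\ge\tfrac16.
\end{equation}
Let $\xi$ be a covector of dual norm $\|\xi\|_q^*=1$. We claim that $|d\phi_w^T\xi|>\eps^2$ for a small enough $\eps\gtrsim1$. Suppose instead that $|d\phi_w^T\xi|\le\eps^2$. The implied factors below do not depend on $\eps$.

Put $\xi'(v)=\xi(v+\eps DA_q[v]\tau)$ and $a=\xi'(X_q)$. For small $\eps$ we have $\|\xi'\|_q^*\ge\frac12$. From (\ref{eq:H}),
\[
dH=-2(1+2T\mu)\,\tau\cdot d\tau-2T\mu\,DJ_p[dp]-T\,d\rho.
\]
With (\ref{eq:dQ}), this gives
\[
\xi(d\phi)=\big(\eps A^T\xi-2a(1+2T\mu)\tau\big)\cdot d\tau-Ta\,d\rho
+\lambda(\xi'-aDJ_q)[dp]-2Ta\mu\,DJ_p[dp].
\]
We test this on changes of $\tau$, on the direction $z$, and on the vectors of Lemma~\ref{lem:tube}(iii). The results are
\begin{align}
|\eps A^T\xi-2a(1+2T\mu)\tau|&\le\eps^2,\label{eq:t1}\\
|a|\sqrt\rho&\le\eps^2,\label{eq:t2}\\
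|\lambda(\xi'-aDJ_q)[v]-2Ta\mu\,DJ_p[v]|&\lesssim\eps^2\|v\|_p\quad\text{for all }v.\label{eq:t3}
\end{align}
The covector $\xi'-aDJ_q$ vanishes on $X_q$, hence on the parallel vector $X_p$. Take $v=X_p$ in (\ref{eq:t3}), and then substitute the result back. Since $J$ is tame, we obtain
\begin{equation}\label{eq:t4}
|a\mu|\lesssim\eps^2,\qquad\lambda\,|(\xi'-aDJ_q)[v]|\lesssim\eps^2\|v\|_p.
\end{equation}

Now $1/(3\nu)\le|A^T\xi|\le1$ and $|(1+2T\mu)\tau|\lesssim1$, so (\ref{eq:t1}) forces $|a|\gtrsim\eps$. By (\ref{eq:t2}) and (\ref{eq:t4}), $\sqrt\rho+|\mu|\lesssim\eps$. For small $\eps$ it follows that $2T|\mu|\le\frac12$ and $u-H\le1$. By (\ref{eq:inside}), $|\tau|^2=T-u\ge2$. Using (\ref{eq:t1}) again gives $|a|\le2\eps$.

Next, $J(p)-J(q)=\mu+2+u-H\le4$, so the segment $[q,p]$ has length at most $4$. Hence $\|v\|_p\le e^4\|v\|_q$ for all $v$. Each point $p_t=o+t(p-o)$ of this segment has $\|p_t-o\|_{p_t}\ge\frac17$, by (\ref{eq:inside}) and Lemma~\ref{lem:norm}(b). The length is therefore at least $\frac17\log(1/\lambda)$, and $\lambda\ge e^{-28}$. So (\ref{eq:t4}) yields
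\[
\tfrac12\le\|\xi'\|_q^*\le\|\xi'-aDJ_q\|_q^*+|a|\,\|DJ_q\|_q^*\lesssim\eps.
\]
This is false for $\eps=(2n\nu R)^{-C}$ with $C$ large, which proves the claim. The dual $g$-norm of $\xi$ at $\phi(w)$ is at most $2$, so $\alpha\ge\eps^2/2$.

\smallskip
\emph{The image contains $\Omega$.} Take $y\in\Omega_0$ and put $h=J(y)$. Then $\log\frac65\le h\le T-3$. By Lemma~\ref{lem:depth}(ii) and continuity, the ray from $o$ through $y$ contains a point $p\in U'$ with $J(p)=h+2$. Take $x=\iota(p)$ and $|\tau|^2=T-h$. Then $H=h$, $q=y$ and $\phi(w)\in B(y,\frac12)\subset\Omega$. Lemma~\ref{lem:lift}(i) now reaches every point of the convex set $\Omega$. \qed

\section{Gradient Descent on the Overparameterized Model}\label{sec:gd}

In this section $g=\nabla^2\psi$ and $\nu=3\vartheta$, as in Example~\ref{ex:barrier}. For a target $y\in\Phi$, the loss is
\[
F_y(p)=\psi(p)-\psi(y)-\langle\nabla\psi(y),p-y\rangle.
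\]
In the statistical examples this is a constant multiple of a KL divergence. Gradient descent means $w_{t+1}=w_t-\eta\nabla(F_y\circ\phi)(w_t)$, with no projection, momentum or line search. Proofs are in Appendix~\ref{app:gd}.

\begin{theorem}[{\bf Number of Gradient Steps}]\label{thm:gd}
Let $\Delta\ge1$.

(i) Let $\phi$ be the map of Theorem~\ref{thm:upper}. There is one step size $\eta$ that works for every $y$ with $\{F_y\le\Delta\}\subset\Omega$ and every $w_0$ with $F_y(\phi(w_0))\le\Delta$: for each $j\ge1$, the loss falls below $2^{-j}$ within
\[
t\lesssim N^{2/(k-3n)}\,\Delta(\Delta+j)
\]
steps.

(ii) Let $\phi\colon\R^k\to\Phi$ be any smooth map with $\beta<\infty$, let $\eta\le2/\beta^2$, and fix $w_0$. Suppose that for every $y\in\Omega_0$ the initial loss is at most $\Delta$, each step lowers the loss by at least $\frac\eta2|\nabla(F_y\circ\phi)|^2$, and the output comes within $g$-distance $\frac16$ of $y$ in at most $t$ steps. Then $t\ge(N^{1/k}-1)^2/(144\Delta)$.
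\end{theorem}

Thus the exchange rate governs the number of steps as well. Under the usual descent condition, even a carefully chosen common initialization does not improve it.

\subsection{Gaussian Models}

Let $\Phi$ be the cone of positive definite $d\times d$ matrices, with $\psi=-\log\det$, $\vartheta=d$ and $n=d(d+1)/2$. The cell about $\Sigma$ is $\{\frac12\Sigma\preceq\Sigma'\preceq\frac32\Sigma\}$. For $K\ge3$, the set $\Omega_K=\{I\preceq\Sigma\preceq KI\}$ is therefore a region, with $\Omega_0=\{2I\preceq\Sigma\preceq\frac23KI\}$ and $R=1+\log K$.

\begin{corollary}\label{cor:gauss}
Let $d\ge2$ and $K\ge3$. There are positive absolute constants $c,C$, and positive $c_d,C_d$ depending only on $d$, such that the following hold.

(i) For every $k\ge4n$,
\[
c_d\,(\log K)^{-2}\,K^{\lfloor d^2/4\rfloor/k}\le\kappa_k(\Omega_K)\le C_d\,(\log K)^C\,K^{\lfloor d^2/4\rfloor/(k-3n)}.
\]

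(ii) For every $k$, $\kappa_k(\Omega_K)\ge c\log\log K$. For $k\ge4n(1+\log K)$, $\kappa_k(\Omega_K)\le(d\log K)^C$.

(iii) There are a smooth $\phi$ with $O(d^3\log K)$ parameters and a step size $\eta$ with the following property. The set $\phi^{-1}(I)$ is nonempty, and from any of its points, for any target in $\Omega_K$, gradient descent reaches loss $2^{-j}$ within $(d\log K)^Cj$ steps.
\end{corollary}

If the matrices are read as precisions, (iii) is maximum likelihood estimation. If they are read as covariances, it is variational inference for a Gaussian target.

\section{Discussion}\label{sec:discussion}

For convex models, the sense in which the standard gradient can be as natural as the natural gradient is now quantitative. With $k$ parameters, the discrepancy is essentially the $(2/k)$-th power of the number of cells. With $O(nR)$ parameters, it is polynomial in $n$, $\nu$ and $R$. For Gaussians with $d\ge2$ it cannot be bounded independently of the region.

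Our results count parameters and gradient steps. We do not claim that $\phi$ is cheap to evaluate, since its definition involves a net of at least $N$ points. The map is also constant far from the tube, so training must start at a parameter that represents a function in the region. Proposition~\ref{prop:polytope} shows that some degeneration outside the region is in general unavoidable. The lower bounds concern a step size shared by all targets, and do not cover line search.

Three problems remain open. The first is to close the gap in Corollary~\ref{cor:gauss}(ii) between $\log\log K$ and a power of $\log K$. The second is to attain the exchange rate with an efficiently computable architecture. The third is to extend the upper bound to nonconvex and singular function spaces, such as those of neural networks.

\appendix

\section{Key Notations}

\begin{center}\small
\begin{tabular}{|l|l|}\hline
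$\Phi,\ g,\ n,\ \nu$ & the model, its metric, its dimension and its constant\\
$\|\cdot\|_p,\ B(p,r),\ S^r$ & the local norm, its balls, and the $r$-neighborhood of $S$\\
$\Omega,\ N,\ R$ & the region, its number of disjoint cells and its size\\
$\alpha,\ \beta,\ \kappa$ & the extreme singular values of $d\phi$ over $\Omega$, and $\beta^2/\alpha^2$\\
$\iota,\ \pi,\ \delta,\ \rho$ & the embedding, the projection, the tube radius, the scaled squared distance\\
$o,\ J,\ Q,\ A$ & the exit point, the depth, the slide and the frame\\
$X\lesssim Y$ & $X\le(2n\nu R)^CY$ with $C$ absolute\\\hline
\end{tabular}
\end{center}

\section{Background Material}

\subsection{The Local Norm}

\begin{lemma}\label{lem:norm}
Let $p,q\in\Phi$.

(a) If $p'\in\overline\Phi$ and $0<\lambda\le1$, then $\|\lambda v\|_{\lambda p+(1-\lambda)p'}\le\|v\|_p$.

(b) If $r=\|q-p\|_p$, then $(1-r)\|v\|_q\le\|v\|_p\le(1+r)\|v\|_q$.

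(c) If a path of length $\ell$ joins $p$ and $q$, then $1+\|q-p\|_p\le e^\ell$ and $\|v\|_p\le e^\ell\|v\|_q$.

(d) If $S\subset\Phi$ is compact and convex and $r<1$, then so is $S^r\subset\Phi$, and $(S^r)^s\subset S^{r+2s}$.

(e) Segments in $\Omega$ have length at most $2R$, and segments in $\Omega^{1/2}$ at most $2R+3$.

(f) $N\le e^{2nR}$.
\end{lemma}

\begin{proof}
We have $\|v\|_p\le1$ iff $p\pm v\in\overline\Phi$, and this condition is convex in $(p,v)$. This gives (a). For (b), let $r>0$ and $p_\pm=p\pm(q-p)/r\in\overline\Phi$. Apply (a) to $p=(q+rp_-)/(1+r)$ and, if $r<1$, to $q=(1-r)p+rp_+$. Part (d) follows from the same convexity and from (b).

Along a path $\gamma$, (b) bounds the derivative of $\log(1+\|\gamma-p\|_p)$ by $\|\dot\gamma\|_\gamma$. With (b), this gives (c).

For (e), at $p+t(q-p)$ with $t\le\frac12$, the norm of $q-p$ is at most $\min\{1/t,2\|q-p\|_p\}$. So this half of the segment has length at most $1+\log(1+\|q-p\|_p)$. The other half is symmetric. By (b), moving $p$ and $q$ within $B(p,\frac12)$ and $B(q,\frac12)$ multiplies $1+\|q-p\|_p$ by at most $3$.

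For (f), fix $p\in\Omega$. In $\|\cdot\|_p$, each cell contains a ball of radius $e^{-R}$, and $\Omega$ lies in a ball of radius $e^R$.
\end{proof}

\subsection{Probability}\label{app:prob}

Let $G$ have $m$ rows and independent standard Gaussian entries. The Chernoff bound for a $\chi^2$ variable gives, for $v\ne0$,
\begin{equation}\label{eq:small}
\Pr\big(|Gv|\le t\sqrt m\,|v|\big)\le(2t)^m.
\end{equation}
We also use three facts from \citet{vershynin}. If $S$ lies in the ball of radius $r$ about $0$, then $\mathbb E\sup_{v\in S}|Gv|\le C(\sqrt m\,r+\operatorname{width}S)$, where $\operatorname{width}$ is the Gaussian width (Chevet). The supremum exceeds its mean by $tr$ with probability at most $e^{-t^2/2}$. An $L$-Lipschitz map increases Gaussian width by a factor of at most $L$ (Sudakov--Fernique).

Finally, consider finitely many events, each determined by some of a family of independent random variables. Suppose that, for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $\frac14$. Then with positive probability none occurs. This is the general Lov\'asz local lemma \citep[Ch.~5]{alon}, with weights equal to twice the probabilities.

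\section{Proofs for \S\ref{sec:lower}}\label{app:lower}

\noindent\emph{Proof of Lemma~\ref{lem:lift}.}
(i) Given the path $\gamma$, solve $\dot w=(d\phi_w)^+\dot\gamma$, where $(d\phi_w)^+$ gives the preimage of least norm. This operator is smooth on the open set where $d\phi$ is onto. The solution satisfies $\phi(w(t))=\gamma(t)$, so it stays in the closed set $\phi^{-1}(\Omega)$ and has speed at most $|\dot\gamma|_g/\alpha$. It therefore exists along the whole path.

(ii) The image of the segment $[w,w']$ has $g$-speed at most $\beta$ until it leaves the ball. \qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:polytope}.}
Let $\Phi=\{f_i>0\text{ for all }i\}$ be a polytope. \citet{bernig} shows that $p\mapsto\sum_i\log f_i(p)\,df_i$ is a bi-Lipschitz diffeomorphism from Hilbert's metric on $\Phi$ onto $\R^n$. Take $\phi$ to be its inverse.

Conversely, suppose that $\phi$ exists. Lemma~\ref{lem:lift} then holds with $\Omega=\Phi$. Take boundary points $e_1,\dots,e_s$ with unique and distinct supporting hyperplanes $\{f_i=0\}$, where $f_i$ is affine and positive on $\Phi$. Uniqueness gives $f_i(e_j)>0$ for $i\ne j$. Put $p_i(t)=e_i+e^{-t}(\phi(0)-e_i)$. This path has speed at most $1$ once $t\ge\log2$. Also $\log f_i$ is $1$-Lipschitz for the local norm, so $\dist_g(p_i(t),p_j(t))\ge t-O(1)$.

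The lifts from $0$ thus end within $(\nu t+O(1))/\alpha$ of $0$, and they are $(t-O(1))/\beta$ apart. Comparing volumes and letting $t\to\infty$ gives $s\le(1+2\nu\beta/\alpha)^k$. So there are finitely many such hyperplanes. Their half-spaces intersect in $\overline\Phi$ \citep[Thm.~18.8]{rock}, so $\Phi$ is a polytope. \qed

\section{Proofs for \S\ref{sec:upper}}\label{app:upper}

\subsection{A Partition of Unity with Polynomial Bounds}

Choose a maximal family of points $p_i\in U$ whose balls $B(p_i,r_0)$ are disjoint, where $r_0=1/(1000\nu)$. Put $c_i(p)=200\,g_{p_i}^{1/2}(p-p_i)$. By maximality and Lemma~\ref{lem:norm}(b), each $p\in U$ lies in some $B(p_i,3r_0)$, so $|c_i(p)|\le0.6$. Also $\{|c_i|\le2\}\subset B(p_i,\frac1{100})$.

By Lemma~\ref{lem:norm}(c) and a volume comparison, at most $L=(C\nu)^n$ of the $p_i$ lie within path length $4$ of a given point. Every point of $U$ lies within path length $4$ of a center in a largest family of disjoint cells. So there are at most $LN$ indices, and each set $\{|c_i|\le2\}$ meets at most $L$ such sets.

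Fix a smooth function $b\colon\R^n\to[0,1]$ of $|c|^2$ that equals $1$ for $|c|\le1$ and $0$ for $|c|\ge2$. Put $b_i=b\circ c_i$ and $M=4+\lceil\log_2L\rceil$. On $V=\bigcup_i\{|c_i|<1\}\supset U$, define
\[
\chi_i=b_i^M\Big/\Big(\sum_jb_j^{2M}\Big)^{1/2},\qquad\Xi=(\chi_i,\ \chi_ic_i)_i.
\]
The derivatives of order at most $4$ of the vector $(b_i^M)_i$ are $\lesssim(\sum_ib_i^{2M-8})^{1/2}$. Terms with $b_i\le\frac12$ contribute at most $L2^{8-2M}\le1\le\sum_ib_i^{2M}$ to this sum. Every other term is at most $2^8b_i^{2M}$. So these derivatives are $\lesssim$ the norm of the vector. Hence $(\chi_i)_i$ and $\Xi$ have derivatives $\lesssim1$ up to order $4$, in the Euclidean norm.

Moreover, for $p,q\in V$,
\begin{equation}\label{eq:Xi}
|\Xi(p)-\Xi(q)|\gtrsim\min\{1,\|q-p\|_p\},\qquad|D\Xi_p[v]|\gtrsim\|v\|_p.
\end{equation}
Indeed, if $\|q-p\|_p>1$, the unit vectors $(\chi_i(p))_i$ and $(\chi_i(q))_i$ have disjoint supports. Otherwise $|c_i(q)|\lesssim1$ whenever $\chi_i(p)\ne0$. Square and sum over these $i$ the identity
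\[
\chi_i(p)\big(c_i(p)-c_i(q)\big)=\big(\chi_ic_i(p)-\chi_ic_i(q)\big)-\big(\chi_i(p)-\chi_i(q)\big)c_i(q).
\]
The left side contributes at least $\|q-p\|_p^2$, and the right side $\lesssim|\Xi(p)-\Xi(q)|^2$. Letting $q\to p$ gives the second bound.

\subsection{Proof of Lemma~\ref{lem:tube}}

We take $\iota=G\Xi/\sqrt m$ with $G$ Gaussian. Random projections of manifolds appear in \citet{baraniuk}, and quantitative general position in \citet{gromov}. We need bounds polynomial in $n$, together with the exponent $1/(m-2n)$.

Let $E_i=\{|c_i|\le0.9\}$. Nets in $E_i$ refer to $\|\cdot\|_{p_i}$. The letter $P\ge1$ denotes quantities that are $\lesssim1$ and do not depend on the small number being chosen. We exclude three kinds of events.

\smallskip
\emph{Large derivatives.} Let $\mathcal A_i$ be the event that a derivative of $\iota$ of order $1$, $2$ or $3$ exceeds $\Lambda$ somewhere on $E_i$. For $j\le3$, consider the vectors $D^j\Xi_p[v_1,\dots,v_j]$ with $p\in E_i$ and $\|v_l\|_{p_i}\le2$. They form a Lipschitz image of a bounded subset of $\R^{4n}$, with radius and Lipschitz constant $\lesssim1$. By Appendix~\ref{app:prob}, and since $\log L\lesssim1$, some $1\le\Lambda\lesssim1$ gives $\Pr(\mathcal A_i)\le1/(100L^2)$.

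\smallskip
\emph{Small derivatives.} Fix a net of mesh $\sigma/(10\Lambda)$ in $E_i\times\{\|v\|_{p_i}=1\}$. Let $\mathcal B_i$ be the event that $|D\iota_p[v]|\le2\sigma$ at some net point. By (\ref{eq:small}), (\ref{eq:Xi}) and $m\ge3n$,
\[
\Pr(\mathcal B_i)\le(P/\sigma)^{2n}(P\sigma)^m\le(P^5\sigma)^{m-2n}.
\]
Since $m-2n\ge n$, some $1\ge\sigma\gtrsim1$ makes this at most $1/(100L^2)$.

If no $\mathcal A_i$ or $\mathcal B_i$ occurs, then $|D\iota_p[v]|\ge\frac\sigma2\|v\|_p$ on every $E_i$. Put $r=\sigma/(1000\nu\Lambda)$. For $p\in U$ the ball $B(p,r)$ lies in some $E_i$. Taylor's formula then gives $|\iota(q)-\iota(p)|\ge\frac\sigma4\|q-p\|_p$ for $q$ in this ball.

\smallskip
\emph{Collisions.} For $\delta_0\le1$, fix nets of mesh $\delta_0r/(10\Lambda)$ in the sets $E_i$. Let $\mathcal C_{ij}$ be the event that $|\iota(p)-\iota(q)|\le2\delta_0$ for some net points $p\in E_i$, $q\in E_j$ with $\|q-p\|_p\ge r/2$. As before, $\Pr(\mathcal C_{ij})\le(P^5\delta_0)^{m-2n}$, with a new $P$. Take
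\[
\delta_0=P^{-5}(100L^3N)^{-1/(m-2n)}\gtrsim N^{-1/(m-2n)}.
\]

Group the columns of $G$ into independent blocks, one for each index $i$. Each event depends on at most $2L$ blocks. Each block affects at most $2L$ events of the first two kinds and $2L^2N$ of the third. So the sums in the local lemma are at most
\[
2L\left(\frac{2L}{100L^2}+\frac{2L^2N}{100L^3N}\right)<\frac14.
\]
Fix $G$ for which no event occurs. Approximating by net points, we get
\begin{equation}\label{eq:thick}
|\iota(p)-\iota(q)|\ge\min\{\tfrac\sigma4\|q-p\|_p,\ \delta_0\}\qquad(p,q\in U).
\end{equation}

\smallskip
\emph{The projection.} Put $r'=\sigma r/(10\Lambda)$ and $\delta=\sigma r'\delta_0/16$. Let $x\in\cT$, and choose $p'\in U'$ with $|x-\iota(p')|<\delta$. Any minimizer $p\in U$ of $|x-\iota(p)|$ has $|\iota(p)-\iota(p')|<2\delta$. By (\ref{eq:thick}), it lies in $B(p',r'/2)$.

The ball $B(p',r')$ lies in the interior of $U$, and $|x-\iota|\le3\Lambda r'$ on it. So the Hessian of $\frac12|x-\iota|^2$ there,
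\[
S=D\iota^TD\iota-\langle x-\iota,D^2\iota\rangle,
\]
satisfies $S[v,v]\ge\frac{\sigma^2}8\|v\|^2$. The minimizer is therefore unique, and so it is continuous in $x$. By the implicit function theorem $\pi$ is smooth, with $D\pi=S^{-1}D\iota^T$. Differentiating once more and using the third derivative bound shows that $\pi$ is tame.

Minimality gives $D\iota^Tz=0$. Hence $D\pi[z]=0$ and $\nabla|z|^2=2z$, and (ii) follows. For (iii), take $e=D\iota\,(D\iota^TD\iota)^{-1}Sv$. \qed

\subsection{Proof of Lemma~\ref{lem:depth}}

(i) Let $f\ne0$ be linear. Let $\bar p$ maximize $f$ on $\Omega$, and let $v$ maximize $f$ on the unit ball of $\|\cdot\|_{\bar p}$. Put $o=\bar p+v/4\in\Omega^{1/4}$. For $q\in\Omega$ we have $f(o-q)\ge f(v)/4$, so $\|q-o\|_{\bar p}\ge\frac14$. Lemma~\ref{lem:norm}(b) gives $\|q-o\|_o\ge\frac15$.

\smallskip
(ii), (iii) Put
\[
\hg=4\sum_i\chi_i^2\,g_{p_i},\qquad T=3+3\nu(2R+3),\qquad
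\omega=1+50(T+4)\sum_{p_i\notin\Omega^{1/3}}\chi_i^2.
\]
Then $\|v\|_p\le|v|_{\hg,p}\le3\nu\|v\|_p$, and $\hg$ and $\omega$ are tame. By Lemma~\ref{lem:norm}(d), $\omega=1$ on $\Omega^{1/4}$, and $\omega>50(T+4)$ outside $\Omega^{0.4}$. Define $J$ as a weighted length:
\[
J(p)=\int_0^1\omega(p_t)\,|p-o|_{\hg,p_t}\,dt,\qquad p_t=o+t(p-o).
\]
Then $DJ_p[p-o]=\omega(p)|p-o|_{\hg,p}$, which gives (iii). The first bound in (ii) follows from the convexity of $\Omega^{1/4}$ and Lemma~\ref{lem:norm}(e). If $p\notin U'$, the part of $[o,p]$ outside $\Omega^{0.4}$ has length at least $\log1.025>\frac1{50}$, by Lemma~\ref{lem:norm}(c) and (d). This gives the second bound.

\smallskip
(iv) Let $J(p)\ge\frac1{40}$ and $s=\|p-o\|_o$. Since $J(p)\lesssim s$ when $s\le\frac12$, we have $s\gtrsim1$. By Lemma~\ref{lem:norm}(b), $\|p-o\|_{p_t}\ge s/(1+s)\gtrsim1$ for all $t$.

Vary $p$ in a direction $v$ with $\|v\|_p\le1$. The point $p_t$ moves with velocity $tv$, and $\|tv\|_{p_t}\le1$ by Lemma~\ref{lem:norm}(a). The vector $p-o$ moves with velocity $v$, and by Lemma~\ref{lem:norm}(b),
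\[
\|v\|_{p_t}\le1+\|p-o\|_{p_t}\lesssim\|p-o\|_{p_t}.
\]
Hence the first two $p$-derivatives of $|p-o|^2_{\hg,p_t}$ are $\lesssim\|p-o\|_{p_t}^2$. Those of the integrand of $J$ are therefore $\lesssim\|p-o\|_{p_t}$. The integral of this quantity is at most $2R+3$, so $J$ is tame.

Now let $q=Q(p,h)=o+\lambda(p-o)$ with $\lambda\le1$. The map $Q$ is unchanged if its first argument is composed with the affine map $p'\mapsto o+\lambda(p'-o)$. By Lemma~\ref{lem:norm}(a), this affine map does not increase norms from $p$ to $q$. So it suffices to bound the derivatives of $Q$ at $(q,J(q))$. Near that point, $Q(p',h')=p'+t(p'-o)/c$, where $c=DJ_q[q-o]\gtrsim1$ and $t$ solves
\[
J\big(p'+t(p'-o)/c\big)=h'.
\]
At $(p',t)=(q,0)$ the left side is tame and has $t$-derivative $1$. Implicit differentiation shows that $t$, and hence $Q$, is tame.

\smallskip
(v) Let $A(q)$ be the upper triangular matrix with positive diagonal such that $A^T\hg_qA=I$. Then $|A\tau|_{\hg}=|\tau|$, which gives the norm bounds. Fix $q_0$. The matrix $A(q_0)^{-1}A(q)$ is the inverse Cholesky factor of $A(q_0)^T\hg_qA(q_0)$. At $q_0$ the latter matrix equals $I$ and is tame. The inverse Cholesky map has first and second derivatives at $I$ bounded by absolute constants in the Frobenius norm. The derivative bounds follow. \qed

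\section{Proofs for \S\ref{sec:gd}}\label{app:gd}

\noindent\emph{Proof of Theorem~\ref{thm:gd}.}
(i) Write $F=F_y$, and let $|\cdot|_*$ be the dual $g$-norm. A $\vartheta$-barrier satisfies $|\nabla\psi|_*\le\sqrt\vartheta$ and $\langle\nabla\psi(y),p-y\rangle\le\vartheta$ for $p\in\overline\Phi$, and $e^{-\psi/\vartheta}$ is concave \citep[\S4.2]{nesterov}. Put $s=\langle\nabla\psi(y),y-p\rangle$. Concavity gives
\[
F(p)\ge s-\vartheta\log(1+s/\vartheta)\ge(s-\vartheta)/2.
\]
If $|v|_{g,p}\le1$, then $p\pm v\in\overline\Phi$, so $|\langle\nabla\psi(y),v\rangle|\le\vartheta+s$. Therefore $|dF|_*\le3\vartheta+2F$.

Since $\nabla^2F=g$, Theorem~\ref{thm:upper} bounds the Hessian of $F\circ\phi$ on $\{F\circ\phi\le2\Delta\}$ by a number $1/\eta\lesssim\Delta N^{2/(k-3n)}$ that does not depend on $y$. Take a gradient step of size $\eta$ from a point of loss at most $\Delta$. Taylor's formula holds along the step until the loss first reaches $2\Delta$, and it shows that this never happens. So the step lowers the loss by at least
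\[
\tfrac\eta2|\nabla(F\circ\phi)|^2\ge\tfrac12\eta\alpha^2|dF|_*^2.
\]
Here we used $\{F\le\Delta\}\subset\Omega$. A self-concordant function with minimum $0$ satisfies $F\le|dF|_*^2$ whenever $|dF|_*\le0.68$ \citep[\S9.6.3]{boyd}. Thus $|dF|_*^2\ge\min\{F,\frac14\}$, and $O((\Delta+j)/(\eta\alpha^2))$ steps suffice.

(ii) By the descent condition and Cauchy--Schwarz, the first $t$ iterates stay within $\sqrt{2\eta t\Delta}\le2\sqrt{t\Delta}/\beta$ of $w_0$. Take as targets the centers of $N$ disjoint cells, and choose a successful iterate for each. By Lemma~\ref{lem:lift}(ii), the open balls of radius $1/(6\beta)$ about these iterates map into distinct cells. So $N\le(1+12\sqrt{t\Delta})^k$. \qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:gauss}.}
(i) The group $GL_d$ acts transitively on $\Phi$ and preserves $g$ and the local norm. So all cells have the same Riemannian volume. Every point of $\Omega_0$ is within bounded distance of a center in a largest disjoint family. Hence $c_d\operatorname{Vol}(\Omega_0)\le N\le C_d\operatorname{Vol}(\Omega_K)$.

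In terms of the logarithms $t_i$ of the eigenvalues, the volume density is proportional to $\prod_{i<j}\sinh(|t_i-t_j|/2)$. The convex function $\sum_{i<j}|t_i-t_j|$ has maximum $\lfloor d^2/4\rfloor\log K$ on $[0,\log K]^d$. It is attained with $\lfloor d/2\rfloor$ coordinates at one end of the interval and the rest at the other. For large $K$, a unit box at bounded distance from this vertex corresponds to matrices in $\Omega_0$ and has all $|t_i-t_j|\ge1$. Therefore
\[
c_d\,K^{\lfloor d^2/4\rfloor/2}\le N\le C_d\,(\log K)^d\,K^{\lfloor d^2/4\rfloor/2}.
\]
Apply Theorem~\ref{thm:main}, noting that $k-3n\ge n\ge d$.

(ii) The upper bound is Theorem~\ref{thm:main}. For the lower bound we lift a tree, as in \citet[\S4]{mendel}. We may assume that $K$ is large. The $g$-ball of radius $\frac12\log K$ about $\sqrt K\,I$ lies in $\Omega_K$. The matrices $\sqrt K\operatorname{diag}(S,I)$, with $S$ of size $2\times2$ and determinant $1$, form a totally geodesic copy of the hyperbolic plane, with distances multiplied by $\sqrt2$.

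Send the vertex $(s_1,\dots,s_j)\in\{\pm1\}^j$ of the binary tree to $(\sum_ls_l4^{-l},\,4^{-j})$ in the upper half-plane. Adjacent vertices are at bounded distance. Two vertices at tree distance $\ell$, neither above the other, have $\cosh(\text{distance})\ge1+4^\ell/18$. If one is above the other, their distance is at least $\ell\log4$. So this embedding has bounded distortion.

Place the root at $\sqrt K\,I$ and stop at depth $D=\lfloor c\log K\rfloor$, so that the tree lies within $g$-distance $\frac16\log K$ of the root. Lift its geodesic edges one at a time, by Lemma~\ref{lem:lift}(i). By Lemma~\ref{lem:lift}(ii) with $r=\frac13\log K$, the lifted vertices embed the tree in $\R^k$ with distortion at most $C\beta/\alpha$. Every Euclidean embedding of the binary tree of depth $D$ has distortion at least $c\sqrt{\log D}$ \citep{bourgain}. Thus $\kappa(\phi)\ge c\log\log K$.

(iii) We have $F_{\Sigma_*}(\Sigma)=\sum_i(s_i-\log s_i-1)$, where the $s_i$ are the eigenvalues of $\Sigma_*^{-1}\Sigma$. For $\Sigma_*\in\Omega_K$ this gives $F_{\Sigma_*}(I)\le\Delta:=d\log K$, and
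\[
\{F_{\Sigma_*}\le\Delta\}\subset\{e^{-\Delta-1}I\preceq\Sigma\preceq(2\Delta+2)KI\}.
\]
The set on the right is a scalar multiple of some $\Omega_{K'}$. It is therefore a region, with $R=O(d\log K)$. Apply Theorem~\ref{thm:gd}(i) to it with $k=\lceil4nR\rceil$, for which $N^{2/(k-3n)}\le e^4$. \qed

\end{document}
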